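# Private Reinforcement Learning via Random Reward Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the price of differential privacy in tabular reinforcement learning. Existing algorithms add noise to every transition count, and their privacy cost is quadratic in the number of states, while the known lower bounds are linear. We show that the linear dependence is correct. The method comes from environment poisoning: a change in the transitions of one state-action pair can be offset by a change in its reward, so noise on the rewards alone can hide the transition data. We treat two settings. (i) An offline planning agent needs $\widetilde\Theta(B/\alpha^2+B/(\alpha\varepsilon))$ samples per pair to find an $\alpha$-optimal policy with $\varepsilon$-differential privacy, where $B$ bounds the span of the optimal value function. This holds for both discounted and average rewards. (ii) An online learning agent can achieve regret $\widetilde O(\sqrt{|S||A|H^3K}+|S||A|H^3/\varepsilon)$ over $K$ episodes of length $H$ with $\varepsilon$-joint differential privacy.

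## 1 Introduction

Reinforcement learning (RL) agents are often trained on records of individuals, such as patients or customers, and the resulting policy can reveal those records. Differential privacy (DP) limits this leakage (Dwork et al., 2006). A basic question is how much additional data or regret it costs.

Vietri et al. (2020) began the study of this question for exploration in episodic tabular environments. They proved that privacy costs at most $\widetilde O(|S|^2|A|H^3/\varepsilon)$ in regret and at least $\Omega(|S||A|H/\varepsilon)$. Later work improved the non-private term (Chowdhury and Zhou, 2022). The best bound known to us is
$$\widetilde O\big(\sqrt{|S||A|H^3K}+|S|^2|A|H^3/\varepsilon\big),$$
due to Qiao and Wang (2023a). An extra factor of $|S|$ also appears in private offline RL (Qiao and Wang, 2023b). These algorithms privatize the transition model, which takes $|S|$ noisy counts for each state-action pair.

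In this paper, we remove the extra factor by using ideas from attacks on RL. Rakhsha et al. (2020) study an attacker who poisons rewards and transitions to force a target policy. Two facts drive their analysis:

- Changing the transitions of one pair affects the Bellman equation through a single number, so the change can be traded for a change in that pair's reward.
- The reciprocal of a state's occupancy is affine in its outgoing transition probabilities, and the coefficients are reach times that do not depend on those probabilities (their Section 5.3 and Lemma 8).

Neighboring datasets differ in the transitions of one pair. If the agent poisons its own rewards at random, the first fact says how far the noise must shift to conceal this difference. The second fact controls the Jacobian of the shift.

### 1.1 Overview of our Results and Contributions

**Type of perturbation.** Our agents never release a transition model. They add one noise term to each Bellman backup, which amounts to perturbing the reward.

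**Offline planning.** With $n$ samples per pair, we give an $\varepsilon$-DP planner whose policy loses $\widetilde O(\sqrt{B/n}+B/(n\varepsilon))$ in normalized value (Theorem 1). A lower bound matches this up to logarithmic factors, even under approximate DP (Theorem 2). One analysis covers discounted and average rewards. We know of no earlier tight bound for this problem.

**Online learning.** We improve the privacy term of Qiao and Wang (2023a) by a factor of $|S|$, up to logarithms, and keep the minimax leading term (Theorem 3). No term of the bound is quadratic in $|S|$. This settles the dependence on $|S|$, $|A|$ and $\varepsilon$. It does not settle the power of $H$ in the privacy term.

### 1.2 Additional Related Work

**Private planning and optimization.** Gohari et al. (2020) protect transition probabilities by perturbing them directly. Wang and Hegde (2019) perturb value functions in order to protect rewards. Our change-of-variables argument follows objective perturbation for convex risk minimization (Chaudhuri et al., 2011), with reach times in place of strong convexity. Online, we use the dyadic counters of Dwork et al. (2010) and Chan et al. (2011), applied to difference sequences as in Fichtenberger et al. (2021).

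**Non-private RL.** The optimal non-private rates are known for discounted rewards (Azar et al., 2013; Li et al., 2020), average rewards (Zurek and Chen, 2024), and episodic regret (Zhang et al., 2024). We borrow the following devices:

- Span truncation is from Fruit et al. (2018).
- Li et al. (2020) perturb rewards to decouple a policy from its data. Our Lemma 3 does so through a max-information bound in the sense of Dwork et al. (2015).
- The inverse-count bonus and the quadratic correction of the value function are from Lee and Oh (2025).
- The union bound over update schedules is from Zhang et al. (2024).

## 2 Environment and RL Agent

### 2.1 Environment, Policy, and Optimality Criteria

Let $M=(S,A,R,P,\gamma)$ be a finite Markov decision process (MDP) with $\gamma\in(0,1]$. Sampling a pair $z=(s,a)$ produces a *record* $(r,s')\in[0,1]\times S$, where $\mathbb E r=R(z)$ and $s'\sim P_z$. For $f:S\to\mathbb R$, we write $P_zf$ and $\mathrm{Var}_zf$ for the mean and variance of $f(s')$. We also write $sp(f)=\max f-\min f$ and $[x]^+=\max\{x,0\}$.

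For a deterministic policy $\pi$ and an initial state $s$, let
$$\mu_s^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P[s_t=\cdot\mid s_0=s,\pi]$$
if $\gamma<1$. If $\gamma=1$, let $\mu_s^\pi$ be the Cesàro limit of the state distributions. In both cases, every $f$ satisfies
$$\sum_x\mu_s^\pi(x)\big(f(x)-\gamma P_{x,\pi(x)}f\big)=(1-\gamma)f(s).\tag{1}$$
The *score* of $\pi$ is $\rho^\pi(s)=\sum_x\mu_s^\pi(x)R(x,\pi(x))\in[0,1]$, and $\rho^*(s)=\max_\pi\rho^\pi(s)$. A policy is $\alpha$-optimal if $\rho^\pi(s)\ge\rho^*(s)-\alpha$ for all $s$.

Fix $B\ge1$ with $(1-\gamma)B\le1$. We say that $M$ has *span at most $B$* if there are $g\in[0,1]$ and $U:S\to[0,B]$ with
$$g+U(s)=\max_a\{R(s,a)+\gamma P_{s,a}U\}\quad\text{for all }s.\tag{2}$$
By (1), this implies $\rho^*(s)=g+(1-\gamma)U(s)$. For $\gamma<1$, the function $U$ is a shifted optimal value function, and $B=1/(1-\gamma)$ is always valid. For $\gamma=1$, it is an optimal bias function, which exists in every weakly communicating MDP.

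### 2.2 RL Agent

**Offline planning agent.** The agent knows $\gamma$ and $B$. It receives a dataset $D$ with $n$ independent records for each pair, and outputs a deterministic policy.

**Online learning agent.** Here we use the episodic model of the private RL literature. There are $K$ episodes of length $H$, with arbitrary fixed initial states $s_{k,1}$. Rewards and transitions may depend on the step $h$, so $z$ denotes a triple $(h,s,a)$. The agent plays a policy $\pi_k$ in episode $k$. With $V_h^\pi$ and $V_h^*$ the usual values in $[0,H-h+1]$,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big).$$

## 3 Privacy Models and Problem Formulation

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P[\mathcal M(D)\in E]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in E]+\delta$$
for all neighboring inputs $D,D'$ and all events $E$. It is $\varepsilon$-DP if this holds with $\delta=0$. We assume $0<\varepsilon\le1$ throughout.

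**Offline setting.** Two datasets are neighbors if they differ in one record. The goal is to output an $\alpha$-optimal policy privately with $n$ as small as possible.

**Online setting.** Each episode is an interaction with a user. As in Vietri et al. (2020), a user specifies the states and rewards produced in response to every sequence of actions. The agent is $\varepsilon$-*jointly* DP if, for every $k$, the actions taken in all other episodes are $\varepsilon$-DP with respect to replacing user $k$. It suffices that $(\pi_1,\dots,\pi_K)$ be $\varepsilon$-DP, because these policies and the other users determine the other users' actions. The goal is to minimize regret under this constraint.

## 4 Privacy in Offline Setting

### 4.1 Offline Privacy: Key Ideas and Mechanism

Replacing one record shifts one Bellman backup by at most $(1+sp(V))/n$. We therefore cap the span and add reward noise of comparable size. For $Q\in\mathbb R^{S\times A}$, define
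$$\overline V_Q(s)=\max_aQ(s,a),\qquad V_Q(s)=\min\Big\{\overline V_Q(s),\ \min_x\overline V_Q(x)+2B\Big\}.$$
If $n\varepsilon\le2$, the agent outputs a fixed policy. Otherwise, set
$$\beta=\min\Big\{\gamma,\,1-\frac2{n\varepsilon}\Big\},\qquad b=\frac{6B}{n\varepsilon},\qquad \widehat Y_z(f)=\frac1n\sum_{(r,s')\in D_z}\big(r+\beta f(s')\big),$$
where $D_z$ denotes the records of $z$. The agent draws independent Laplace variables $\xi_z$ of scale $b$ and solves
$$Q(z)=\xi_z+\widehat Y_z(V_Q)\quad\text{for all }z.\tag{M1}$$
It outputs $Q$ and a greedy policy $\pi$. The map $Q\mapsto V_Q$ is monotone and commutes with adding constants, so it is nonexpansive in the sup norm. Hence (M1) has a unique solution.

The usual analysis of the Laplace mechanism does not apply here, because the backup that $\xi_z$ protects depends on $\xi_z$ itself. The next lemma measures this feedback. It is a determinant form of the reach-time identity of Rakhsha et al. (2020).

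**Lemma 1.** *Let $G$ be a stochastic matrix, $z$ an index, and $\beta\in(0,1)$. Let $T(y)=\mathbb E_y\sum_{0\le t<\tau}\beta^t$, where $\tau\ge0$ is the first time at which the chain is at $z$. Then*
$$\det(I-\beta G)=(1-\beta)\Big(1+\beta\sum_yG(z,y)T(y)\Big)\det(I-\beta G^{-z})>0,$$
*where $G^{-z}$ omits row and column $z$. If a stochastic matrix $G'$ differs from $G$ only in row $z$, by total variation distance at most $d$, then*
$$\frac{\det(I-\beta G)}{\det(I-\beta G')}\le1+\frac{\beta d}{1-\beta}.$$

Let $F_D(q)_z=q(z)-\widehat Y_z(V_q)$. This is the unique reward poisoning that makes $q$ the solution of (M1).

**Lemma 2.** *If $\xi$ has density $\phi$, then the solution of (M1) has density $\phi(F_D(q))\,\mathcal J_D(q)$, where $\mathcal J_D>0$ does not depend on $\phi$. If $D$ and $D'$ differ in at most $i$ records, all belonging to one pair, then almost everywhere*
$$\|F_D(q)-F_{D'}(q)\|_1\le\frac{3Bi}{n},\qquad\frac{\mathcal J_D(q)}{\mathcal J_{D'}(q)}\le1+\frac{\beta i}{(1-\beta)n}.$$

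The case $i=1$ gives privacy. The case $i=n$ lets us treat $Q$ as independent of any one pair's data in concentration inequalities.

**Lemma 3.** *For every pair $z$ and every measurable set $\mathcal E$,*
$$\mathbb P[(Q,D_z)\in\mathcal E]\le n^2\sup_q\mathbb P[(q,D_z)\in\mathcal E].$$

### 4.2 Offline Privacy: Theoretical Analysis

**Theorem 1.** *Mechanism (M1) is $\varepsilon$-DP. Let $M$ have span at most $B$, let $p\in(0,1)$, and put $L=\log(3|S||A|n^2/p)$. With probability at least $1-p$, every state $s$ satisfies*
$$\rho^*(s)-\rho^\pi(s)\le105\sqrt{\frac{BL}{n}}+20\,\frac{BL}{n\varepsilon}.$$

*Proof sketch.* Lemma 3 gives a Bernstein bound for the backups of $V_Q$. The span cap makes the variances average to $O(B)$ under the greedy policy, so its score is nearly $(1-\beta)V_Q$ or better. A quadratic correction of $U$ gives a subsolution of (M1), which shows that $(1-\beta)V_Q$ is nearly $\rho^*$ or better. Appendix C contains the full proof.

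**Theorem 2.** *Let $|S|,|A|\ge2$, $\gamma\ge1/2$, $\alpha\le1/30$ and $\delta\le\varepsilon/10$. Suppose that an $(\varepsilon,\delta)$-DP agent returns an $\alpha$-optimal policy with probability at least $0.9$ in every MDP of span at most $B$. Then*
$$n\ge\max\Big\{\frac{B}{900\alpha^2},\ \frac{B}{150\alpha\varepsilon}\Big\}.$$

Up to logarithms, privacy is therefore free exactly when $\varepsilon\gtrsim\alpha$. For general discounted MDPs and unnormalized accuracy $\alpha'=\alpha/(1-\gamma)$, the optimal size of the dataset is
$$\widetilde\Theta\left(\frac{|S||A|}{(1-\gamma)^3\alpha'^2}+\frac{|S||A|}{(1-\gamma)^2\alpha'\varepsilon}\right).$$

### 4.3 Offline Privacy: Efficiency of the Mechanism

We work in exact real arithmetic. Equation (M1) is the optimality equation of a turn-based stochastic game with discount $\sqrt\beta$ per move. The minimizer keeps the current state or pays $2B\sqrt\beta$ to replace it. The maximizer then chooses an action. Strategy iteration solves such a game exactly, in a number of operations polynomial in its size and in $1/(1-\sqrt\beta)\le n$ (Hansen et al., 2013).

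## 5 Privacy in Online Setting

### 5.1 Online Privacy: Key Ideas and Mechanism

An online agent reuses each record in many backups, so the reward change that conceals the record varies over time. If the value estimates only decrease, however, each record's contribution has total variation at most $2H$ over the whole run. A continual counter can hide such a sequence with noise that does not grow with $|S|$.

**Counters.** Let $J=\lfloor\log_2K\rfloor+1$. A counter of scale $b$ receives $x_1,\dots,x_K$, with $x_0=0$. For each dyadic interval $(u,v]\subseteq(0,K]$, it publishes $x_v-x_u$ plus independent Laplace noise of scale $b$ at time $v$. Summing over the dyadic partition of $(0,k]$ gives an estimate $\widetilde x_k$. Its error is a sum of at most $J$ noise variables.

**Parameters.** Let $m=H|S||A|$ and $L=\log(7KmJ/p)$. Set
$$b_0=\frac{4HJ}{\varepsilon},\qquad b_1=\frac{16H^2J^2}{\varepsilon},\qquad E_i=Jb_iL,\qquad\lambda=\min\Big\{\frac1{18H},\ \frac JH\sqrt{\frac{mL}{K}}\Big\}.$$

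**Mechanism (M2).** Initialize $Q_0(h,s,a)=H-h+1$, and let $V_{k,H+1}=0$ for all $k$. Before episode $k$, do the following.

1. For each $z$, feed the number $N_k(z)$ of earlier visits to a counter of scale $b_0$.
2. For each $z$ and $j\in\{0,\dots,J-1\}$, *activate* level $j$ the first time that $\widetilde N_k(z)\ge2^j+E_0$. At that time, freeze a batch consisting of the first $2^j$ records of $z$, or all of them if there are fewer.
3. For $h=H,\dots,1$ and each $z=(h,s,a)$, feed
$$X_k(z,j)=\sum_{(r,s')\in\mathrm{batch}(z,j)}\big(r+V_{k,h+1}(s')\big)$$
to a counter of scale $b_1$, with one counter for each $(z,j)$. Inactive batches are empty. If $j$ is the highest active level, set
$$Q_k(z)=\min\Big\{Q_{k-1}(z),\ 2^{-j}\big[\widetilde X_k(z,j)+E_1+L/\lambda\big]^+\Big\}.$$
If no level is active, set $Q_k(z)=Q_{k-1}(z)$. Let $V_{k,h}(s)=\max_aQ_k(h,s,a)$.
4. Play the greedy policy $\pi_k$, breaking ties by a fixed rule.

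### 5.2 Online Privacy: Theoretical Analysis

**Theorem 3.** *Mechanism (M2) is $\varepsilon$-jointly DP. With probability at least $1-p$,*
$$\mathrm{Regret}(K)=O\left(J\sqrt{|S||A|H^3KL}+\frac{|S||A|H^3J^4L}{\varepsilon}\right).$$

*Proof sketch.* Privacy follows from the monotonicity of $V_{k,h}$ in $k$. The bonus keeps $V_{k,1}$ above $V_1^*-O(\lambda H^2)$. The Bellman errors along the trajectories sum to $\widetilde O(\lambda H^2K+m/\lambda+mE_1)$, and our choice of $\lambda$ balances the first two terms. Appendix E contains the full proof.

### 5.3 Online Privacy: Efficiency of the Mechanism

A batch can be stored as a reward sum and a vector of next-state counts. Each episode then takes $O(H|S|^2|A|J^2)$ operations.

## 6 Conclusion and Future Work

The exchange between reward poisoning and transition poisoning also yields a privacy mechanism. It gives the optimal sample complexity of private planning, up to logarithms, and a privacy cost for exploration that is linear in the number of states.

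Two questions remain. The online privacy term is known only to lie between $|S||A|H/\varepsilon$ and $|S||A|H^3/\varepsilon$. The offline agent needs a span bound, and we have not shown how to adapt privately to an unknown one.

## References

- J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT, 2021.
- M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.
- T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.
- S. R. Chowdhury, X. Zhou. Differentially private regret minimization in episodic Markov decision processes. AAAI, 2022.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
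- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- H. Fichtenberger, M. Henzinger, W. Ost. Differentially private algorithms for graphs under continual observation. ESA, 2021.
- R. Fruit, M. Pirotta, A. Lazaric, R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. ICML, 2018.
- P. Gohari, M. Hale, U. Topcu. Privacy-preserving policy synthesis in Markov decision processes. CDC, 2020.
- T. D. Hansen, P. B. Miltersen, U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. JACM, 2013.
- H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
- G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. NeurIPS, 2020.
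- D. Qiao, Y.-X. Wang. Near-optimal differentially private reinforcement learning. AISTATS, 2023a.
- D. Qiao, Y.-X. Wang. Offline reinforcement learning with differential privacy. NeurIPS, 2023b.
- A. Rakhsha, G. Radanovic, R. Devidze, X. Zhu, A. Singla. Policy teaching in reinforcement learning via environment poisoning attacks. arXiv:2011.10824, 2020.
- G. Vietri, B. Balle, A. Krishnamurthy, Z. S. Wu. Private reinforcement learning with PAC and regret guarantees. ICML, 2020.
- B. Wang, N. Hegde. Privacy-preserving Q-learning with functional noise in continuous spaces. NeurIPS, 2019.
- Z. Zhang, Y. Chen, J. D. Lee, S. S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.
- M. Zurek, Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. NeurIPS, 2024.

## Appendix A. List of Appendices

- Appendix B proves two inequalities used in both settings.
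- Appendix C proves Lemmas 1–3 and Theorem 1. (Section 4)
- Appendix D proves Theorem 2. (Section 4)
- Appendix E proves Theorem 3. (Section 5)

## Appendix B. General Results

**Lemma 4.** *Fix $f$, $\beta\in(0,1]$, and $\lambda>0$ with $\lambda(1+sp(f))\le1$. Let $\widehat Y$ be the mean of $r+\beta f(s')$ over $n$ independent records of $z$, and let*
$$\Delta^\pm=\pm\big(\widehat Y-R(z)-\beta P_zf\big)-\lambda/2-2\lambda\mathrm{Var}_zf.$$
*Then $\mathbb Ee^{\lambda n\Delta^\pm}\le1$. In particular, $\mathbb P[\Delta^\pm>L/(\lambda n)]\le e^{-L}$.*

*Proof.* Let $Y=r+\beta f(s')$. Then $\lambda|Y-\mathbb EY|\le1$ and $\mathrm{Var}\,Y\le1/2+2\mathrm{Var}_zf$. Since $e^x\le1+x+x^2$ for $x\le1$, we have $\mathbb Ee^{\pm\lambda(Y-\mathbb EY)}\le e^{\lambda^2\mathrm{Var}\,Y}$. Multiply over the records and apply Markov's inequality. ∎

**Lemma 5.** *Let $U:S\to[0,B]$, $18\lambda B\le1$, and $W=U+18\lambda U^2$. Then $0\le W\le2B$. If $u\in[0,B]$ and $P_zU\ge u-1$, then*
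$$18\lambda P_zU^2-2\lambda\mathrm{Var}_zW\ge18\lambda u^2-36\lambda B.$$

*Proof.* The bounds on $W$ are immediate. The map $t\mapsto t+18\lambda t^2$ is 3-Lipschitz on $[0,B]$, so $\mathrm{Var}_zW\le9\mathrm{Var}_zU$. The left side is therefore at least $18\lambda(P_zU)^2$. Finally, $(P_zU)^2\ge u^2+2u(P_zU-u)\ge u^2-2B$. ∎

## Appendix C. Proofs for Offline Privacy: Upper Bound

### C.1 Proof of Lemma 1

The function $t\mapsto\det(I-tG^{-z})$ equals 1 at $t=0$ and has no zero in $[0,1)$. It is therefore positive at $\beta$.

Let $\psi(y)=\mathbb E_y\beta^\tau=1-(1-\beta)T(y)$. Then $\psi(z)=1$, and $\psi=\beta G\psi$ away from $z$. The restriction of $\psi$ to the other indices is thus $(I-\beta G^{-z})^{-1}\beta G(\cdot,z)$. Consequently, the Schur complement of $I-\beta G^{-z}$ in $I-\beta G$ equals
$$1-\beta\sum_yG(z,y)\psi(y)=(1-\beta)\Big(1+\beta\sum_yG(z,y)T(y)\Big).$$
This proves the identity.

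Neither $T$ nor $G^{-z}$ depends on row $z$, and $0\le T\le1/(1-\beta)$. The factor $1+\beta\sum_yG(z,y)T(y)$ is at least 1, and it changes by at most $\beta d/(1-\beta)$ when the row is replaced. This gives the bound on the ratio. ∎

### C.2 Proof of Lemma 2

The map $F_D$ is Lipschitz. It is a bijection, because (M1) has a unique solution for every $\xi$.

Remove the hyperplanes $q(y)-q(y')\in\{0,2B\}$ for $y\ne y'$. They form a null set, and so does their image under $F_D$. What remains is a finite union of open polyhedra that do not depend on $D$.

On each polyhedron, the greedy actions, the minimizer of $\overline V_q$, and the set of capped states are constant. Hence $V_q(x)=q(\iota(x))+c_x$ for a fixed pair $\iota(x)$ and a constant $c_x\in\{0,2B\}$. On this polyhedron, $F_D$ is affine with linear part $I-\beta G_D$, where $G_D(y,y')$ is the fraction of records $(r,s')\in D_y$ with $\iota(s')=y'$. The matrix $G_D$ is stochastic. Changing variables on each polyhedron gives the stated density, with $\mathcal J_D=\det(I-\beta G_D)$.

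Changing $i$ records of $z$ changes only coordinate $z$ of $F_D(q)$, by at most $i(1+2B)/n\le3Bi/n$. It changes only row $z$ of $G_D$, by total variation distance at most $i/n$. Lemma 1 completes the proof. ∎

### C.3 Proof of Lemma 3

Let $D'$ be $D$ with the records of $z$ replaced by fixed dummy records. Run (M1) on $D'$, with the scale of $\xi_z$ raised from $b$ to $3B$, and call the solution $Q'$. Then $Q'$ is independent of $D_z$.

Fix $D$ and $q$, and let $u=F_D(q)_z$ and $u'=F_{D'}(q)_z$. We have $|u-u'|\le3B$, and all other coordinates agree. By Lemma 2, the ratio of the conditional densities of $Q$ and $Q'$ at $q$ is at most
$$\frac{3B}{b}\exp\Big(\frac{|u'|}{3B}-\frac{|u|}{b}\Big)\cdot\frac1{1-\beta}\le\frac{n\varepsilon}2\cdot e\cdot\frac{n\varepsilon}2\le n^2.$$
Integration gives $\mathbb P[(Q,D_z)\in\mathcal E]\le n^2\,\mathbb P[(Q',D_z)\in\mathcal E]$. The claim follows from independence. ∎

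### C.4 Proof of Theorem 1

If $n\varepsilon\le2$, both claims are trivial. Assume $n\varepsilon>2$.

**Privacy.** By Lemma 2, the output densities on neighboring datasets have ratio at most
$$\exp\Big(\frac{3B}{nb}\Big)\Big(1+\frac1{(1-\beta)n}\Big)\le e^{\varepsilon/2}(1+\varepsilon/2)\le e^\varepsilon.$$

**The good event.** Put
$$\sigma=\sqrt{BL/n},\qquad\nu=BL/(n\varepsilon),\qquad\lambda=\sigma/B,\qquad\kappa=6\nu+3\sigma/2.$$
We may assume $\sigma,\nu\le1/18$, since otherwise the claimed bound exceeds 1. Then
$$\kappa\le1/2,\qquad bL+\lambda/2+L/(\lambda n)\le\kappa,\qquad2B(\gamma-\beta)\le4\nu.$$
Let $V=V_Q$ and $W=U+18\lambda U^2$, with $U$ from (2). Both functions have span at most $2B$.

Apply the Laplace tail bound to $\xi$, Lemmas 3 and 4 to $V$, and Lemma 4 to the fixed function $W$. Except with probability $|S||A|(n^2+2)e^{-L}\le p$, every $z$ satisfies $|\xi_z|\le bL$ and
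$$\xi_z+\widehat Y_z(V)\le R(z)+\beta P_zV+2\lambda\mathrm{Var}_zV+\kappa,\tag{3}$$
$$\xi_z+\widehat Y_z(W)\ge R(z)+\beta P_zW-2\lambda\mathrm{Var}_zW-\kappa.\tag{4}$$

**The greedy policy nearly attains $(1-\beta)V$.** Fix $s$ and let $\mu=\mu_s^\pi$. In this step, $R$, $P$ and $\mathrm{Var}$ are evaluated at the actions of $\pi$, and $\mu(\cdot)$ denotes expectation under $\mu$.

Since $V(x)\le Q(x,\pi(x))$, inequality (3) gives
$$V-\beta PV\le R+2\lambda\mathrm{Var}\,V+\kappa.\tag{5}$$
Also, $\min V=\min\overline V_Q\ge-\kappa+\beta\min V$, so $(1-\beta)V\ge-\kappa$. Together with (5), this yields $V-PV\le2+2\lambda\mathrm{Var}\,V$.

Let $Z=V-\min V$, which takes values in $[0,2B]$. By (1), $\mu(PZ^2-Z^2)\le4(1-\gamma)B^2\le4B$. Therefore
$$\mu(\mathrm{Var}\,V)=\mu(PZ^2-Z^2)+\mu\big(Z^2-(PZ)^2\big)\le4B+4B\big(2+2\lambda\,\mu(\mathrm{Var}\,V)\big).$$
As $8\lambda B\le1/2$, we obtain $\mu(\mathrm{Var}\,V)\le24B$. By (1) again,
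$$\mu(V-\beta PV)=(1-\gamma)V(s)+(\gamma-\beta)\mu(PV)\ge(1-\beta)V(s)-4\nu.$$
Averaging (5) now gives
$$\rho^\pi(s)\ge(1-\beta)V(s)-48\sigma-4\nu-\kappa.\tag{6}$$

**The function $(1-\beta)V$ nearly dominates $\rho^*$.** Let $z=(s,a)$ attain the maximum in (2). Then $P_zU\ge\gamma P_zU\ge U(s)-1$. Since $(1-\gamma)P_zU^2\le B$,
$$R(z)+\beta P_zW\ge g+U(s)+18\lambda P_zU^2-18\lambda B-4\nu.$$
Lemma 5 and (4) then give
$$\xi_z+\widehat Y_z(W)\ge W(s)+g',\qquad\text{where }g'=g-54\sigma-4\nu-\kappa.$$

Let $c=\min_s(V(s)-W(s))$. By (M1), $\overline V_Q(s)\ge W(s)+g'+\beta c$ for every $s$. Because $0\le W\le2B$, the same lower bound holds for $\min_x\overline V_Q(x)+2B$, and hence for $V(s)$. Thus $c\ge g'+\beta c$, and
$$(1-\beta)V(s)\ge(1-\beta)W(s)+g'\ge\rho^*(s)-54\sigma-4\nu-\kappa.$$
Combining this with (6) bounds the loss by $102\sigma+8\nu+2\kappa=105\sigma+20\nu$. ∎

## Appendix D. Proofs for Offline Privacy: Theorem 2

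**The instances.** Put $w=1/(2B)$ and $\theta=15\alpha\le1/2$. We define MDPs $M_1$ and $M_2$.

- State 1 has reward 1. Under every action, it moves to state 0 with probability $w$ and otherwise stays.
- State 0 has reward 0. It moves to state 1 with probability $u$ and otherwise stays. In $M_i$, action $i$ has $u=(1+\theta)w$, and every other action has $u=w$.
- Any further state has the same rewards and next-state distributions as state 1.

For a policy that uses probability $u$, the values of states 1 and 0 differ by $1/(1-\gamma+\gamma(u+w))\le B$. Both MDPs therefore have span at most $B$.

The score from state 0 is $u/(\eta+u+w)$, where $\eta=(1-\gamma)/\gamma\le4w$. A wrong action loses
$$\frac{\theta w(\eta+w)}{(\eta+2w+\theta w)(\eta+2w)}\ge\frac\theta{14}>\alpha.$$
Hence the event $\{\pi(0)=1\}$ has probability at least $0.9$ under $M_1$ and at most $0.1$ under $M_2$.

**The statistical term.** The MDPs differ in two pairs. The inequality $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ bounds the divergence between the datasets by $4n\theta^2/B$. By Pinsker's inequality, this divergence is at least $2(0.8)^2>1$. Thus $n\ge B/(900\alpha^2)$.

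**The privacy term.** We use the coupling method of Acharya et al. (2021). Couple the datasets record by record, so that the expected number of differing records is $2n\theta w=n\theta/B$. With probability at least $0.9$, at most $d=10n\theta/B$ records differ.

If $\varepsilon d\le1$, group privacy gives
$$0.9\le0.1+0.1e^{\varepsilon d}+de^{\varepsilon d}\delta\le0.1+0.2e,$$
which is false. Hence $d>1/\varepsilon$, that is, $n>B/(150\alpha\varepsilon)$. ∎

## Appendix E. Proofs for Online Privacy: Theorem 3

### E.1 Privacy

Call the sequence of all numbers published by the counters the *transcript*. Each published number is independent Laplace noise plus a function of the users and of earlier published numbers. The density of the transcript is therefore a product of Laplace densities.

Fix a transcript and two user sequences that differ in one user. The transcript determines all policies, activation times, and functions $V_{k,h}$. Every other user thus has the same trajectory under both sequences. The record lists differ for at most $2H$ triples, each by one insertion, deletion, or substitution.

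If the inputs of a counter differ by a sequence $(d_k)$, then its noiseless outputs differ by at most $J\sum_k|d_k-d_{k-1}|$ in $\ell_1$ norm. For the visit counters, the total difference is therefore at most $2HJ$.

For each affected triple and each level, the two batches have a multiset symmetric difference of at most two records. A record contributes 0 before activation. Afterwards it contributes $r+V_{k,h+1}(s')$, which lies in $[0,H]$ and is nonincreasing in $k$. Its contribution thus has total variation at most $2H$. The backup counters differ in total by at most
$$2H\cdot J\cdot2\cdot2H\cdot J=8H^2J^2.$$

The logarithm of the density ratio is at most $2HJ/b_0+8H^2J^2/b_1=\varepsilon$. The policies are functions of the transcript, so joint DP follows.

### E.2 Regret

Draw $K$ independent records for each triple in advance, and let the $i$-th visit reveal the $i$-th record. This does not change the law of the process. Let $\widehat Y_{z,j}(f)$ be the mean of $r+f(s')$ over the first $2^j$ records of $z$.

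Except with probability $2Km(J+1)e^{-L}$, every noise variable has absolute value at most $L$ times its scale. The counter errors are then at most $E_0$ and $E_1$, and every active batch is full. We work on this event.

**Step 1: approximate optimism.** Define
$$W_h=V_h^*+18\lambda(V_h^*)^2-37\lambda H(H-h+1).$$
Then $W_{H+1}=0$ and $W_h\le H-h+1$.

Let $z=(h,s,a)$ with $a$ optimal. Apply Lemma 4 with $\beta=1$, and Lemma 5 with $B=H$, $U=V^*_{h+1}$ and $u=V_h^*(s)$. Except with probability $mJe^{-L}$, all such $z$ and all $j$ satisfy
$$\widehat Y_{z,j}(W_{h+1})+\frac{L}{\lambda2^j}\ge R(z)+P_zW_{h+1}-\frac\lambda2-2\lambda\mathrm{Var}_zW_{h+1}\ge W_h(s).$$
Induction forward in $k$ and backward in $h$ shows that $Q_k(z)\ge W_h(s)$, and hence that $V_{k,h}\ge W_h$. In particular,
$$V_{k,1}\ge V_1^*-37\lambda H^2.\tag{7}$$

**Step 2: the regret of one episode.** Define
$$e_k(z)=\big[Q_k(z)-R(z)-P_zV_{k,h+1}-\lambda/2-2\lambda\mathrm{Var}_zV_{k,h+1}\big]^+\in[0,H].$$
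Let $z_{k,h}$ be the triple visited at step $h$ of episode $k$, and let $Z_k=\sum_he_k(z_{k,h})$. Write $\mathbb E_k$ for expectation given the noise and the first $k-1$ episodes. Put $\Gamma_k=\mathbb E_k\sum_h\mathrm{Var}_{z_{k,h}}V_{k,h+1}$.

Telescoping the squares, and using $V_{k,h}(s_{k,h})=Q_k(z_{k,h})$, gives
$$\Gamma_k\le\mathbb E_k\sum_h\Big(V_{k,h}(s_{k,h})^2-(P_{z_{k,h}}V_{k,h+1})^2\Big)\le2H\big(2H+2\lambda\Gamma_k+\mathbb E_kZ_k\big).$$
Since $4\lambda H\le1/2$, we get $\Gamma_k\le8H^2+4H\,\mathbb E_kZ_k$. Telescoping the values then gives
$$V_{k,1}(s_{k,1})-V_1^{\pi_k}(s_{k,1})\le\lambda H/2+2\lambda\Gamma_k+\mathbb E_kZ_k\le17\lambda H^2+2\,\mathbb E_kZ_k.$$

Because $0\le Z_k\le H^2$, we have $\mathbb E_ke^{-Z_k/H^2}\le e^{-\mathbb E_kZ_k/(2H^2)}$. By Markov's inequality, $\sum_k\mathbb E_kZ_k\le2\sum_kZ_k+2H^2L$ except with probability $e^{-L}$. Together with (7),
$$\mathrm{Regret}(K)\le54\lambda H^2K+4\sum_kZ_k+4H^2L.\tag{8}$$

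**Step 3: sampling errors.** Let
$$\Delta_{z,j}(f)=\widehat Y_{z,j}(f)-R(z)-P_zf-\lambda/2-2\lambda\mathrm{Var}_zf.$$
A *schedule* $\omega$ assigns to each $(z,j)$ an activation time in $\{1,\dots,K,\infty\}$. Condition on the noise and fix $\omega$. Run step 3 of (M2) with these activation times and with full batches of pre-drawn records. The resulting functions $V^\omega_{k,h+1}$ depend only on the records of steps later than $h$. For the realized schedule, they equal $V_{k,h+1}$.

Also fix $j$ and a choice $k(z)\in\{0,\dots,K\}$ for each $z$. Integrate out the records of steps $1,2,\dots,H$ in this order, applying Lemma 4 each time. This gives
$$\mathbb E\exp\Big(\lambda\sum_{z=(h,s,a):\,k(z)\ne0}2^j\Delta_{z,j}\big(V^\omega_{k(z),h+1}\big)\Big)\le1.$$
There are at most $J(K+1)^{m(J+1)}$ choices of $j$, $\omega$ and $k(\cdot)$. Markov's inequality and a union bound show that, except with probability $e^{-L}$,
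$$\sum_z2^j\max_k\big[\Delta_{z,j}(V_{k,h+1})\big]^+\le\frac{4mJL}{\lambda}\quad\text{for every }j.\tag{9}$$

**Step 4: summing over visits.** Fix $z$. At most $4E_0+2$ of its visits have $N_k(z)<4E_0+1$, and each contributes at most $H$ to $\sum_kZ_k$.

At any other visit, level 0 is active. Let $j$ be the highest active level. Then $N_k(z)<2^{j+1}+2E_0$, either because level $j+1$ is inactive or because $j=J-1$. It follows that $N_k(z)<2^{j+2}$, so at most $2^{j+2}$ of these visits use level $j$. At each of them,
$$e_k(z)\le2^{-j}(2E_1+L/\lambda)+\big[\Delta_{z,j}(V_{k,h+1})\big]^+.$$
Summing over $z$ and $j$, and applying (9),
$$\sum_kZ_k\le mH(4E_0+2)+4mJ\Big(2E_1+\frac L\lambda\Big)+\frac{16mJ^2L}{\lambda}=O\Big(\frac{mH^2J^4L}{\varepsilon}+\frac{mJ^2L}{\lambda}\Big).$$

By the choice of $\lambda$,
$$\lambda H^2K\le JH\sqrt{mLK},\qquad\frac{mJ^2L}{\lambda}\le JH\sqrt{mLK}+18mHJ^2L.$$
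Substituting these bounds and $m=H|S||A|$ into (8) gives the stated regret. The total failure probability is at most $\big(2Km(J+1)+mJ+2\big)e^{-L}\le7KmJe^{-L}=p$. ∎
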